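# Phase transitions in the estimation of a continuous-time ARMA process from high-frequency samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the coefficients of a CARMA$(p,q)$ process with $q\ge1$ can be estimated from $n$ equally spaced observations on a fixed interval. The driving Lévy process is the sum of its jumps. Its Lévy density is monotone on each half-line and of order $|x|^{-1-\alpha}$ at the origin, with $\alpha\in(0,1)$ known. We show that the rate $n^{1/2-1/\alpha}$, familiar from fully observed Markov models, is attainable if and only if $\alpha\ge 2/((2d+1)(\lfloor d/2\rfloor+1))$, where $d=p-q$, and that it is then optimal. For $q=1$ we also find the optimal rate of every coefficient below this threshold. For example, a CARMA(2,1) process with inverse Gaussian noise has optimal rate $n^{-13/10}$ for its autoregressive coefficients and $n^{-17/15}$ for its moving average coefficient.

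## 1 Introduction

Let $L$ be a two-sided Lévy process which is the sum of its jumps and satisfies $E\log^+|L_1|<\infty$. We assume that its Lévy measure has a density $\nu$, non-increasing in $|x|$ on each half-line, and that for some $\alpha\in(0,1)$ and $c,C>0$,
$$c\,x^{-1-\alpha}\le \nu(x)+\nu(-x)\le C\,x^{-1-\alpha},\qquad 0<x\le1. \tag{1.1}$$
Driftless stable and tempered stable processes of index $\alpha$ are examples, as is the inverse Gaussian process, for which $\alpha=1/2$.

Fix integers $1\le q<p$ and put
$$a(z)=z^p+a_1z^{p-1}+\dots+a_p,\qquad b(z)=b_0+\dots+b_{q-1}z^{q-1}+z^q .$$
The vector $\theta$ of coefficients ranges over a closed ball $\Theta\subset\mathbb R^{p+q}$ of positive radius. We suppose that, on $\Theta$, the zeroes of $a$ have negative real parts and none is a zero of $b$. The CARMA$(p,q)$ process is the stationary solution of $a(D)Y=b(D)DL$, namely
$$Y_t=\int_{(-\infty,t]}g(t-s)\,dL_s .$$
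Here $g$ is the *kernel* of $b/a$: the right-continuous function, zero on $(-\infty,0)$, with Laplace transform $b/a$.

For $u\ge0$ let $G(u)=(g(u),g'(u),\dots,g^{(p-1)}(u))^\top=e^{Au}G(0)$, where $A$ is the companion matrix of $a$. The components of $G$, numbered $0,\dots,p-1$, are linearly independent because $a$ and $b$ are coprime. The process $Y$ is component $0$ of the state
$$\mathbf Z_t=e^{At}\mathbf Z_0+\int_{(0,t]}G(t-s)\,dL_s,\qquad \mathbf Z_0=\int_{(-\infty,0]}G(-s)\,dL_s. \tag{1.2}$$
With $d=p-q$, the derivatives $g_i=g^{(i)}(0+)$ satisfy
$$g_i=0\ \ (i<d-1),\qquad g_{d-1}=1,\qquad g_d=\beta:=b_{q-1}-a_1 .$$
We observe $Y$ at the times $t_j=j\Delta$, $0\le j\le n$, where $\Delta=T/n$ and $T$ is fixed.

Brockwell, Ferrazzano and Klüppelberg (2012) found the limiting ARMA structure of these observations as $\Delta\downarrow0$. The $b_j$ do not appear in their limit. They raised the question whether the $b_j$ can nevertheless be estimated, and suggested that the growing sample size makes up for the weak dependence. For Brownian noise and fixed $T$ it does not, since all the laws are equivalent (Ibragimov and Rozanov 1978). Applications to volatility, however, use pure-jump noise, often with $(p,q)=(2,1)$; see Todorov and Tauchen (2006) and Brockwell, Davis and Yang (2011). Estimation over a growing time span is studied in the latter paper, by Schlemm and Stelzer (2012), and for stable noise by Fasen-Hartmann and Mayer (2020).

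For a fully observed Markov process with locally $\alpha$-stable noise, drift parameters can be estimated on a fixed interval at the rate $n^{1/2-1/\alpha}$. Clément and Gloter (2015) and Clément, Gloter and Nguyen (2019) established local asymptotic mixed normality at this rate. Least absolute deviation estimators were developed by Masuda (2010) and Kulyk and Masuda (2026). A CARMA process has hidden state components, and these depend on where the jumps fall between sampling times. We determine when this changes the rate.

Call $(r_n)$ *attainable* for a coefficient $\vartheta$ if there are estimators with
$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{\theta\in\Theta}P_\theta(|\hat\vartheta_n-\vartheta|>Mr_n)=0 .$$
Call it *optimal* if, in addition, $\liminf r_n'/r_n>0$ for every attainable $(r'_n)$. Put
$$m=\lfloor d/2\rfloor+1,\qquad \alpha_d=\frac{2}{(2d+1)m},\qquad \gamma=\frac{(2-(2d+1)m\alpha)_+}{2+m\alpha}.$$
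Under the assumptions above we prove the following.

* If $\alpha\ge\alpha_d$, every coefficient has optimal rate $n^{1/2-1/\alpha}$.
* If $\alpha<\alpha_d$, no coefficient can be estimated faster than $n^{1/2-1/\alpha+\gamma}$.
* If $\alpha<\alpha_d$ and $q=1$, that slower rate is optimal, with one exception. For $p=2$ the optimal rate of $b_0$ is slower still, namely $n^{-(4+\alpha^2)/((1+\alpha)(2+\alpha))}$.

The lower bounds hold even if the law of $L$ is known. The estimators depend on this law only through $\alpha$.

The threshold has a simple explanation. A jump carries two unknowns, its size and its time, while nearby samples reveal $d$ moments of a cluster of jumps. This count is familiar from the sampling of signals with finite rate of innovation (Vetterli, Marziliano and Blu 2002). Clusters of $m$ jumps therefore cannot be resolved. They leave an uncertainty of order $\Delta^{d+(1-1/m)/\alpha}$ in the hidden state, and this exceeds $\Delta^{1/\alpha-1/2}$ exactly when $\alpha<\alpha_d$.

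Section 2 collects bounds on the jumps and an interpolation inequality. Section 3 constructs an estimator for all orders. Section 4 proves the lower bounds and identifies the critical index. Section 5 attains the lower bounds when $q=1$.

## 2 The jumps of $L$ and the sampled sequence

Constants $c,C>0$ may change from line to line and do not depend on $n$ or $\theta$. All $O_P$ statements are uniform in $\theta$, and $\Delta$ is taken sufficiently small. Define
$$\varepsilon=\Delta^{1/\alpha-1/2},\quad \bar\varepsilon=\max\big(\varepsilon,\Delta^{d+(1-1/m)/\alpha}\big),\quad h=\Delta^\gamma,\quad r=\varepsilon/h,\quad x_0=\Delta^{1/\alpha}(h/\Delta)^{1/(m\alpha)} .$$
If $\alpha\ge\alpha_d$, then $h=1$ and $r=\bar\varepsilon=\varepsilon$. If $\alpha<\alpha_d$, then $0<\gamma<1$ and
$$x_0\Delta^d=\varepsilon h^{-1/2}. \tag{2.1}$$

*Cell $j$* is the interval $(t_{j-1},t_j]$. A jump at time $s$ in this cell has *offset* $u=t_j-s$. We also use the windows $I_j=(t_{j-j_0},t_{j+j_0})$, where $j_0=(d+3)(p+1)$.

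For a finite signed measure $\mu$, let $\|\mu\|_I$ be its total variation on $I$. Let $\|\mu\|_{I,i}$ be the variation left after removing its $i$ largest atoms in $I$. Then $\|\mu+\mu'\|_{I,i+i'}\le\|\mu\|_{I,i}+\|\mu'\|_{I,i'}$.

**Lemma 2.1.** *For each $i\ge1$, each interval $I$ and $0<x\le1$,*
$$P(\|dL\|_{I,i-1}>x)\le C_i(|I|x^{-\alpha})^i. \tag{2.2}$$
*The sum of $\|dL\|_{I_j,m-1}$ over all windows in $[0,T]$ is $O_P(\bar\varepsilon\Delta^{-d})$. If $\alpha<\alpha_d$, its sum over any $O(h/\Delta)$ given windows is $O_P(x_0)$.*

*Proof.* Truncating each jump at $x$ and using Markov's inequality gives $P(\|dL\|_I\ge x)\le C|I|x^{-\alpha}$.

Put $x'=x/(2i)$. On the event in (2.2), either $i$ jumps have modulus at least $x'$, or the moduli below $x'$ sum to more than $x$. In both cases $I$ contains $i$ successive intervals, each with variation at least $x'$. The strong Markov property gives (2.2).

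Let $\lambda=\min(m\alpha,2/(2d+1))<1$ and $z=\bar\varepsilon\Delta^{-d}=\Delta^{1/\alpha-1/\lambda}$. If $z\ge1$, the second claim follows from the finite variation of $L$. Otherwise $z\to0$, and (2.2) gives $P(\|dL\|_{I_j,m-1}>x)\le C\Delta(z/x)^\lambda$. Truncation at $Mz$ shows that the sum exceeds $Mz$ with probability at most $CM^{-\lambda}$. The last claim follows in the same way from $(\Delta x^{-\alpha})^m=(\Delta/h)(x_0/x)^{m\alpha}$. $\square$

We say that $\xi$ is a *difference of scale $\sigma$* if it is distributed as $\xi'-\xi''$, with $\xi',\xi''$ i.i.d., and $P(|\xi|\le\sigma)\ge1/2$. The median of an even number of values is the midpoint of the central two.

**Lemma 2.2.** *If $\xi$ is a difference of scale $\sigma$ and $t>0$, then $E\operatorname{sgn}(\xi+t\sigma)\ge c\min(t,1)$. If $\xi_1,\dots,\xi_k$ are such variables, each independent of all but a bounded number of the others, then*
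$$P(|\operatorname{med}_j\xi_j|>t\sigma k^{-1/2})\le C/\min(t^2,k).$$

*Proof.* Some interval of length $2\sigma$ has $\xi'$-probability at least $1/2$. For $t\le1$, cover it by at most $3/t$ disjoint half-open intervals of length $t\sigma$. The Cauchy–Schwarz inequality gives $P(|\xi|<t\sigma)\ge t/12$, and symmetry gives the first claim. For the second, apply Chebyshev's inequality to $\sum_j\operatorname{sgn}(\pm\xi_j+t\sigma k^{-1/2})$. $\square$

The next lemma says that $d$ atoms cannot hide between the sampling times. A *free solution* is a solution of $a(D)y=0$.

**Lemma 2.3.** *Let $W$ be càdlàg and satisfy $a(D)W=b(D)\lambda$ on $I_j$ in the sense of distributions, where $\lambda$ is a finite signed measure. Then, uniformly for coefficients in bounded sets,*
$$\sup_{[t_{j-p},t_j]}|W|\le C\Big(\max_{t_i\in I_j}|W_{t_i}|+\Delta^{d-1}\|\lambda\|_{I_j,d}\Big).$$

*Proof.* Rescale so that the cells have length one and $t_j=0$, and multiply $W$ by $\Delta^{1-d}$. Let $\rho$ be the rescaled expression in parentheses. On $[0,\infty)$ the kernel becomes an entire function $\bar g$, which converges locally uniformly, with all derivatives, to $t^{d-1}/(d-1)!$. The autoregressive operator converges to $D^p$. Hence a free solution which is $O(\rho)$ at $p$ consecutive integers is $O(\rho)$, together with its first $p-1$ derivatives, on the whole window.

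Up to $O(\rho)$, the function $W$ is a free solution plus the response to the $d$ largest atoms. On each side of $[-p,0]$ choose a closed stretch which contains $p$ consecutive integers and none of these atoms.

The left stretch shows that the free solution, including the responses to earlier atoms, is $O(\rho)$. Let $\lambda_0$ consist of the atoms between the stretches. The right stretch then shows that
$$\int\bar g^{(l)}(-s)\,\lambda_0(ds)=O(\rho),\qquad 0\le l<d.$$

Write $\lambda_0$ as a combination $\sum_{i<d}c_i[s_0,\dots,s_i]$ of divided differences, adding nodes if necessary. The matrix $([s_0,\dots,s_i]\bar g^{(l)}(-\cdot))_{l,i<d}$ is uniformly close to a bounded anti-triangular matrix with antidiagonal entries $\pm1/i!$. Thus $c_i=O(\rho)$. Finally, the causal kernel has locally bounded weak derivatives up to order $d-1$, so its divided differences of these orders are bounded. The response to $\lambda_0$ is therefore $O(\rho)$. $\square$

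## 3 An estimator for arbitrary $p$ and $q$

In this section and in Section 5 we first replace $Y_t$ by $Y_{t+\lfloor n/2\rfloor\Delta}-Y_t$, $0\le t\le T/3$. We then rename the horizon $T$ and put $n=\lfloor T/\Delta\rfloor$. The first equation in (1.2) and condition (1.1) still hold, and $L$ is now the difference of two independent copies of a Lévy process. The initial state may depend on $L$. We use only that it is $O_P(1)$.

Divide $a$ by $b$ to get $a=Pb+\bar a$, with $P$ monic of degree $d$ and $\deg\bar a<q$. Let $\psi$ be the kernel of $\bar a/b$. If $Y$ is generated by (1.2) from an initial state and a finite signed measure $\mu$ in place of $dL$, then
$$\mu=P(D)Y+\psi*Y+f, \tag{3.1}$$
where $(\psi*Y)_t=\int_0^t\psi(t-s)Y_s\,ds$ and $b(D)f=0$. Here functions are identified with absolutely continuous measures. The vector $\mathbf v\in\mathbb R^q$ of initial derivatives of $f$ depends only on $(\theta,\mathbf Z_0)$, and does so continuously.

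Tildes will denote quantities belonging to a second parameter $\tilde\theta$. For a solution $\tilde f$ of $\tilde b(D)\tilde f=0$ with initial derivatives $\tilde{\mathbf v}$, put
$$\Phi=(\tilde P-P)(D)Y+(\tilde\psi-\psi)*Y+\tilde f-f,\qquad \delta=|\tilde\theta-\theta|+|\tilde{\mathbf v}-\mathbf v|. \tag{3.2}$$
By (3.1),
$$\tilde b(D)(\mu+\Phi)=\tilde a(D)Y. \tag{3.3}$$

**Lemma 3.1.** *Fix $K<\infty$ and a measure $\mu$ with an atom in $(0,T)$. There are $c,C,l_0$ with the following property. Let $\theta,\tilde\theta\in\Theta$, $|\mathbf Z_0|\le K$ and $\delta>0$, and let $\mathbf e$ be a unit vector. Then each of the functions $\Phi/\delta$ and $\mathbf e^\top\mathbf Z$ is bounded by $C$, and is either $\ge c$ throughout, or $\le-c$ throughout, one of the $l_0$ equal subintervals of $[0,T]$.*

*Proof.* The functions $Y,\dots,Y^{(d-1)}$ are components of $\mathbf Z$, which depends continuously on $(\theta,\mathbf Z_0)$ in the supremum norm. The objects $P$, $\psi$ and $f$ are smooth in $\theta$, and $f$ is linear in $\mathbf v$. By the mean value formula, both families of functions are relatively compact in the supremum norm. Their limit points are càdlàg, so it suffices to show that none vanishes identically on $(0,T)$.

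No nonzero polynomial in $D$ annihilates $\mu$, since $\mu$ has an atom. Now $a(D)\mathbf e^\top\mathbf Z=b_{\mathbf e}(D)\mu$, where $b_{\mathbf e}/a\ne0$ is the Laplace transform of $\mathbf e^\top G$. This deals with the second family.

Suppose that $\Phi/\delta\to0$ along a sequence. Pass to a subsequence along which $\theta$, $\tilde\theta$ and $\mathbf Z_0$ converge, $(\tilde a-a)/\delta\to\dot a$ and $(\tilde b-b)/\delta\to\dot b$. Equation (3.3) gives $\dot a(D)Y=\dot b(D)\mu$, and hence $(\dot ab-a\dot b)(D)\mu=0$. Thus $\dot ab=a\dot b$. Coprimality and $\deg\dot a<p$ force $\dot a=\dot b=0$. But then $|\tilde{\mathbf v}-\mathbf v|/\delta\to1$, and $\Phi/\delta$ has a nonzero solution of $\tilde b(D)f=0$ as a limit point. This is a contradiction. $\square$

Let $B$ be the backward shift by $\Delta$, and let $\phi_P(B)=\prod(1-e^{z\Delta}B)$, the product being over the zeroes $z$ of $P$. If $g_P$ is the kernel of $1/P$, then $N=\Delta^{1-d}\phi_P(B)g_P$ is an exponential B-spline. It vanishes outside $[0,d\Delta)$; compare Lemma 3.5 of Brockwell, Ferrazzano and Klüppelberg (2012). Moreover,
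$$\int N(t_j-s)\,(P(D)W)(ds)=\Delta^{1-d}\phi_P(B)W_{t_j}. \tag{3.4}$$
Rescaling shows that $\tilde N-N=O(\Delta|\tilde\theta-\theta|)$ and $N=N^0+O(\Delta)$. Here $N^0\ge0$ is the polynomial B-spline, whose integral is $\Delta$ and whose translates sum to one.

Define $\zeta_j(\theta,\mu)=\int N(t_j-s)\mu(ds)$. With all indices restricted to $j_0\le j\le n-j_0$, put
$$\Gamma(\theta,\mu)=\Delta^{1/2}\max_i\Big|\sum_{j\le i}\operatorname{sgn}\zeta_j(\theta,\mu)\Big|+\frac{\Delta^d}{\bar\varepsilon}\sum_j\|\mu\|_{I_j,m-1}.$$
Among all triples $(\tilde\theta,\tilde{\mathbf Z}_0,\tilde\mu)$ with $\tilde\theta\in\Theta$ which reproduce the observations exactly, choose one for which $\Gamma$ is within $1$ of its infimum. The choice can be made universally measurable (Bertsekas and Shreve 1978, Proposition 7.50).

**Theorem 3.2.** *This estimator satisfies $\tilde\theta-\theta=O_P(\bar\varepsilon)$.*

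*Proof.* Let $\mu=dL$. The variables $\zeta_j=\zeta_j(\theta,\mu)$ are $d$-dependent differences of scale $C\Delta^{1/\alpha}$. Kolmogorov's inequality, applied to residue classes of $j$, and Lemma 2.1 give $\Gamma(\theta,\mu)=O_P(1)$. Hence $\Gamma(\tilde\theta,\tilde\mu)=O_P(1)$ as well. We work on an event of arbitrarily high probability on which both values, $|\mathbf Z_0|$ and $\|\mu\|_{[0,T]}$ are at most $K$, and Lemma 3.1 holds with fixed constants.

The function $W=\tilde Y-Y$ vanishes on the grid. Write (3.1) for the fitted triple. For $t\ge t_{j_0}$, the term $\int_0^{t_{j_0}}\tilde\psi(t-s)W_s\,ds$ is annihilated by $\tilde b(D)$, so we absorb it into $\tilde f$. With $\Phi$ and $\delta$ as in (3.2), we have on $(t_{j_0},T)$
$$\tilde\mu-\mu=\tilde P(D)W+\Phi+H,\qquad H_t=\int_{t_{j_0}}^t\tilde\psi(t-s)W_s\,ds .$$

By (3.3), $\tilde a(D)W=\tilde b(D)(\tilde\mu-\mu-\Phi)$ on $(0,T)$. Since $2(m-1)\le d$, Lemma 2.3 gives, for $t\le t_{n-j_0}$,
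$$|H_t|\le C\Delta^d\sum_j\big(\|\tilde\mu\|_{I_j,m-1}+\|\mu\|_{I_j,m-1}+\Delta\delta\big)\le C(\bar\varepsilon+\Delta\delta).$$
By (3.4), the term $\tilde P(D)W$ does not contribute to $\tilde\zeta_j=\zeta_j(\tilde\theta,\tilde\mu)$. Thus, for $j\ge j_0+d$,
$$\tilde\zeta_j-\zeta_j=\int N^0(t_j-s)\Phi_s\,ds+O\big(\Delta\bar\varepsilon+\Delta^2\delta+\Delta\delta\|\mu\|_{I_j}\big).$$

Suppose that $\delta>M\bar\varepsilon$ with $M$ large, and say $\Phi\ge c\delta$ on one of the $l_0$ subintervals. Only boundedly many windows have variation above a given positive constant. So for all but boundedly many $j$ in that subinterval, $\tilde\zeta_j\ge\zeta_j+cM\Delta\varepsilon$.

Now $\Delta\varepsilon=\Delta^{1/\alpha}\Delta^{1/2}$. By Lemma 2.2, the sum of $\operatorname{sgn}(\zeta_j+cM\Delta\varepsilon)$ over any of the subintervals has mean at least $cM\Delta^{-1/2}$ and variance $O(\Delta^{-1})$. Outside an event of probability $O(M^{-2})$ we obtain $\Gamma(\tilde\theta,\tilde\mu)\ge cM>K$, a contradiction. The case $\Phi\le-c\delta$ is symmetric. $\square$

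## 4 Lower bounds and the critical index

We return to the original process. Fix an interior point $\theta$ of $\Theta$ at which $\mathcal H=(g_{i+l})_{0\le i,l\le d}$ is nonsingular. Such points are dense. Indeed, $\det\mathcal H$ is $\pm g_{2d}$ plus a polynomial in $g_d,\dots,g_{2d-1}$, and so is affine in $a_{d+1}$ with slope $\pm1$.

Let $\tilde\theta=\tilde\theta_n\to\theta$. We shall move some jumps of $L$, changing its law very little, so that the system with parameter $\tilde\theta$ produces exactly the same observations. Perturbing jumps in this way is a finite version of the device underlying Malliavin calculus for jump processes (Bismut 1983).

**Initial states.** Consider the last $p$ jumps before time $0$ whose modulus exceeds $1/2$. Given their times and all other jumps, $\mathbf Z_0$ is an affine function of their sizes, which have a joint density. This function is continuous in $\theta$. It is almost surely invertible, because the components of $G$ are analytic and linearly independent. Hence the law of $\mathbf Z_0$ is continuous in $\theta$ in total variation, and we may start both systems from the same state.

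**Large jumps.** Call a jump *large* if its modulus exceeds $x_0$. We allow the large jumps to be moved within their cells and resized in advance, provided that this changes their law by $o(1)$ in total variation. Call the resulting process $L^*$.

**Adjustable jumps.** Fix a probability density $\pi$ supported on $[1,2]$ such that $\sqrt\pi$ is Lipschitz on $\mathbb R$. Let $l\ge1$. By (1.1) and monotonicity, for one choice of sign $\nu$ dominates $c(2^{-l}x_0)^{-\alpha}$ times the density of $\pm2^{-l}x_0\xi$, where $\xi\sim\pi$. We may therefore split off independent Poisson families of jumps with these intensities, called *levels*.

From level $1$ we split off $m$ families, each with mean number $c\Delta x_0^{-\alpha}=c(\Delta/h)^{1/m}$ per cell. In the $i$th family the offsets are $u=\Delta(3i+\xi')/(3m+3)$, where $\xi'\sim\pi$.

* If $\alpha<\alpha_d$, a cell is *special* when all $m$ families occur in it. This has probability of order $\Delta/h$. In such a cell we select at random one jump of each family.
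* All other cells are *ordinary*. In such a cell we select one jump of the lowest available level $l\ge2$ in each of $d$ fixed, separated subintervals of relative length $1/(2d+1)$.

For $l\ge3$, the probability that level $l$ or higher is needed is at most $\exp(-c\Delta(2^{-l}x_0)^{-\alpha})$. The selected levels therefore satisfy
$$E(2^l/x_0)^2\le C\Delta^{-2/\alpha}. \tag{4.1}$$

Let $\boldsymbol\xi_j$ collect the $2m$ size and offset variables selected in a special cell, or the $d$ size variables selected in an ordinary cell. Given everything else, its coordinates are independent with density $\pi$.

We adjust these variables cell by cell. Let $\mathbf E_j=\tilde{\mathbf Z}_{t_j}-\mathbf Z_{t_j}$ be the resulting difference of the states. Before the adjustment in cell $j$, the difference is $\mathbf y_j=e^{\tilde A\Delta}\mathbf E_{j-1}+\mathbf f_j$, where
$$\mathbf f_j=(e^{\tilde A\Delta}-e^{A\Delta})\mathbf Z_{t_{j-1}}+\int_{\text{cell }j}\tilde G(t_j-s)\,dL^*_s-\int_{\text{cell }j}G(t_j-s)\,dL_s .$$
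Put $|\mathbf y|_*=\max_{i\le d}\Delta^{i-d}|y^{(i)}|$.

Let $\omega_j$ be numbers determined by the initial state, the earlier cells and the large jumps. We say that $\omega_j$ *fails* unless it bounds $|\cdot|_*$ of $\mathbf y_j$ and of its first derivatives in $\boldsymbol\xi_j$, for all values of $\boldsymbol\xi_j$. The adjustments stop at the first failure. They also stop at the first special cell in which $\omega_j/(x_0\Delta^d)$ exceeds a sufficiently small constant.

**Proposition 4.1.** *Let $j^*$ be the last special cell before $j$, or $0$ if there is none. The adjustments can be made so that, until they stop, components $0,\dots,d-1$ of $\mathbf E_j$ vanish, component $d$ vanishes when $j$ is special, and*
$$|\mathbf y_j|_*\le C\sum_{j^*<i\le j}\big(\Delta|\mathbf E_{i-1}|+|\mathbf f_i|_*\big),\qquad |\mathbf E_j|\le C\sum_{i\le j}\big(|\mathbf f_i|+|\mathbf f_i|_*\big). \tag{4.2}$$
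*The total variation distance between the laws of the observations under $\theta$ and $\tilde\theta$ is at most*
$$o(1)+P(\text{a failure occurs})+C\Big(\frac{\Delta}{\varepsilon^2}\sum_jE\omega_j^2\Big)^{1/2}. \tag{4.3}$$

*Proof.* *Ordinary cells.* Add amounts $\lambda_1,\dots,\lambda_d$ to the selected jumps so that
$$\sum_l\lambda_l\tilde g^{(i)}(u_l)=-y_j^{(i)},\qquad i<d.$$
After multiplying row $i$ by $\Delta^{i+1-d}$, the matrix is uniformly close to a row-scaled Vandermonde matrix with separated nodes. So $\lambda_l=O(\Delta|\mathbf y_j|_*)$, and the state changes by the same order. The induced map of $\boldsymbol\xi_j$ is within $C\Delta\omega_j2^{l}/x_0$ of the identity in $C^1$, where $l$ is the highest selected level.

*Special cells.* The components of $\tilde{\mathcal H}^{-1}(\tilde g^{(i)}(u))_{i\le d}$ have the form $v_i(u)=u^i/i!+O(u^{d+1})$. Writing $(J_l,u_l)$ for the selected sizes and offsets, consider
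$$\Lambda(\boldsymbol\xi_j)=\Big(x_0^{-1}\Delta^{-i}\sum_{l=1}^mJ_lv_i(u_l)\Big)_{i\le d}.$$
As $\Delta\to0$ this map converges, with all derivatives, to the corresponding moment map. The limit is a submersion on the cube $[1,2]^{2m}$, because a polynomial of degree at most $d\le2m-1$ with $m$ double zeroes is zero.

To cancel components $0,\dots,d$ of $\mathbf y_j$, we must change $\Lambda$ by $O(|\mathbf y_j|_*/(x_0\Delta^d))$. The implicit function theorem achieves this by a displacement of the same order. The resulting map is within $C\omega_j/(x_0\Delta^d)$ of the identity in $C^1$. For $i>d$, the function $\tilde g^{(i)}$ is a bounded combination of $v_0,\dots,v_d$ plus an analytic remainder of order $u^{d+1}$. So the other components of the state change by $O(|\mathbf y_j|_*)$.

*The bounds (4.2).* Put $\iota_j=\Delta|\mathbf E_{j-1}|+|\mathbf f_j|_*$. Since $\tilde A$ is a companion matrix and the first $d$ components of $\mathbf E_{j-1}$ vanish,
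$$|\mathbf y_j|_*\le|E^{(d)}_{j-1}|+C\iota_j .$$
The same bound holds for $|E_j^{(d)}|$ in an ordinary cell, while $E^{(d)}_j=0$ in a special cell. This proves the first inequality. It also shows that the adjustments up to cell $j$ change the state by a total of $O(\sum_{i\le j}\iota_i)$. Gronwall's inequality gives the second.

*The cost.* Let $\mathsf H$ denote Hellinger distance. A map within $\eta$ of the identity in $C^1$ moves the law $\pi\otimes\dots\otimes\pi$ by $\mathsf H^2\le C\eta^2$. For small $\eta$ this follows from a change of variables and the Lipschitz property of $\sqrt\pi$. For other $\eta$ it is trivial.

By convexity of $\mathsf H^2$, (4.1) and (2.1), the conditional squared distance in cell $j$ is at most
$$C\omega_j^2\Big(\Delta^{2-2/\alpha}+\mathbf 1_{\{\alpha<\alpha_d\}}\frac{\Delta}{h\,x_0^2\Delta^{2d}}\Big)\le C\Delta\omega_j^2/\varepsilon^2 .$$
By Chebyshev's inequality, the same expression bounds the conditional probability of stopping because $\omega_j$ is too large in a special cell.

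For two laws $P,Q$ of a finite sequence, with successive conditional laws $P_j,Q_j$,
$$\|P-Q\|_{TV}\le C\Big(E_P\sum_j\mathsf H^2(P_j,Q_j)\Big)^{1/2};$$
see Jacod and Shiryaev (2003, Chapter V, Section 4). Apply this to the adjusted cells, conditionally on the initial state and the large jumps. Conditioning on the adjusted past instead of the full past can only decrease the right-hand side, again by convexity. Unless the adjustments stop, the two systems give identical observations. This proves (4.3). $\square$

**Theorem 4.2.** *For every coefficient, every attainable rate satisfies $\liminf r_n'/r>0$.*

*Proof.* Obtain $\tilde\theta$ by adding $\delta=o(r)$ to the coefficient. If it is $a_1$ or $b_{q-1}$, add $\delta$ to both. Then $\tilde\beta=\beta$, so $\tilde g-g=O(\delta u^{d+1})$, with the corresponding bounds on derivatives. Row $i$ of $e^{\tilde A\Delta}-e^{A\Delta}$ is $O(\delta\Delta^{p-i})$, and $p\ge d+1$.

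Take $L^*=L$. On the event $\{|\mathbf Z_0|+\|dL\|_{[0,T]}\le K\}$,
$$|\mathbf f_j|_*\le C_K\delta\Delta,\qquad \sum_j|\mathbf f_j|\le C_K\delta .$$
The first bound holds for all $\boldsymbol\xi_j$, and also for the derivatives in $\boldsymbol\xi_j$. By (4.2), the choice $\omega_j=C'_K\delta(t_j-t_{j^*})$ does not fail on this event.

We have $E(t_j-t_{j^*})^2\le Ch^2$, so the last term of (4.3) is $O(\delta h/\varepsilon)=o(1)$. As $K$ is arbitrary, the total variation distance tends to zero.

If $r_n'/r\to0$ along a subsequence, choose $\delta$ with $r'_n=o(\delta)$ and $\delta=o(r)$ along it. An estimator with rate $r_n'$ would then distinguish $\theta$ from $\tilde\theta$, which is impossible. $\square$

Theorems 3.2 and 4.2 together locate the transition.

**Corollary 4.3.** *If $\alpha_d\le\alpha<1$, every coefficient has optimal rate $n^{1/2-1/\alpha}$. If $\alpha<\alpha_d$, this rate is attainable for no coefficient.*

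| $p-q$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\alpha_{p-q}$ | $2/3$ | $1/5$ | $1/7$ | $2/27$ |

*Table 1: The critical index for $p-q=1,\dots,4$.*

When $(p,q)=(2,1)$, a change in $b_0$ can also be imitated by shifting all the jumps in time. For $\alpha<2/3$ put
$$\kappa=h^{1/(1+\alpha)},\qquad x_1=x_0/\kappa .$$
Then $x_0=h^{1/\alpha}$ and $x_1^{-\alpha}=1/\kappa$. The function $\chi=g'/g$ satisfies
$$\chi(0)=\beta,\qquad \chi'(0)=\det\mathcal H=-a(-b_0)\ne0 . \tag{4.4}$$

**Theorem 4.4.** *If $(p,q)=(2,1)$ and $\alpha<2/3$, every attainable rate for $b_0$ satisfies $\liminf r_n'/(\Delta\kappa)>0$.*

*Proof.* Let $\tau=y\Delta$ with $0<y=o(\kappa)$, and put $\tilde g(u)=g(u+\tau)/g(\tau)$ for $u\ge0$. This is a CARMA(2,1) kernel with $\tilde a=a$ and $\tilde b_0-b_0\sim\chi'(0)\tau$. As before, it suffices to show that (4.3) tends to zero.

*Construction of $L^*$.* Consider a large jump of size $J$ and offset $u=v\Delta$. Move it to $u^*=v^*\Delta$, where
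$$v^*=\begin{cases}v-y\min\{1,\,2^lv,\,2^l(1-v)\},&2^{l-1}x_0<|J|\le\min(2^lx_0,x_1),\ l\ge1,\\ v-y \pmod 1,&|J|>x_1 .\end{cases}$$
In the first case, say that the jump is *on a ramp* if the minimum is less than one. This has probability at most $2x_0/|J|$. The map changes the uniform law by $\mathsf H^2\le Cy^22^l$. The second map preserves the uniform law, and the probability that any jump wraps around is $O(y/\kappa)=o(1)$.

The squared Hellinger distance between the Poisson intensities, and hence between the laws, is therefore at most
$$Cy^2x_0^{-1}\int_{|x|\le x_1}|x|\nu(x)\,dx\le Cy^2/\kappa^2=o(1).$$

Next multiply each large jump which has not wrapped around by $g(u)/\tilde g(u^*)=1+O(\tau)$. For fixed $u^*$, this is a dilation on each of the size classes above. By monotonicity and (1.1), it changes the restriction of $\nu$ to a class with lower endpoint $x$ by $O(\tau x^{-\alpha})$ in total variation. The total is $O(\tau/h)=o(1)$. Thus $L^*$ is admissible.

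*The remaining discrepancy.* Suppose that no jump wraps around. A large jump contributes
$$Jg(u)\big(0,\ \chi(u^*+\tau)-\chi(u)\big)^\top$$
to $\mathbf f_j$. This is zero off the ramps and $O(\tau|J|)$ on them. Any other jump contributes $J(\tilde G-G)(u)$, whose $|\cdot|_*$ is $O(\tau|J|)$. Hence $|\mathbf f_j|_*\le C\tau(F_j+F_j')$, where $F_j$ sums $|J|$ over the jumps in cell $j$ which are not large, and $F_j'$ sums $|J|$ over those on ramps.

By (2.2) with $i$ large, $\max_jF_j\le Cx_0$ with probability tending to one. Since $p=2$, the whole vector $\mathbf E_j$ vanishes at special cells, and Gronwall's inequality can be restarted there. So, with probability tending to one, there is no failure if
$$\omega_j=C\tau\Big(x_0+F_j'+\sum_{j^*<i<j}(F_i+F_i')\Big).$$

Here $m=1$. The cells between $j^*$ and $j$ contain no jump of the special family, and the other jumps are independent of $j^*$. Per unit time, the sum of the $F_i+F_i'$ has mean at most $Cx_0^{1-\alpha}=Cx_0/h$ and variance at most $Cx_0x_1^{1-\alpha}=Cx_0^2/\kappa^2$. Since $h\ge\kappa^2$, it follows that
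$$E\omega_j^2\le C\tau^2x_0^2h/\kappa^2 .$$
By (2.1) this equals $C\varepsilon^2y^2/\kappa^2=o(\varepsilon^2)$, as required. $\square$

## 5 The optimal rates when $q=1$

Let $q=1$ and $\alpha<\alpha_d$, and symmetrise the data as in Section 3. Put $k=\lceil h/\Delta\rceil$ and $\sigma=\Delta^{d+1}x_0$. From the definitions and (2.1),
$$\sigma\sim\Delta^{1/\alpha}k^{-1/2},\qquad \Delta hr=\sigma h^{1/2},\qquad \Delta\bar\varepsilon h^{1/\alpha}\le\sigma. \tag{5.1}$$

We use two standard devices.

* *Le Cam's discretisation.* An estimator with error $O_P(\delta)$, once rounded to a lattice of mesh $\delta$, takes one of a bounded number of values with high probability. It may therefore be treated as deterministic.
* *Mecke's formula.* The expectation of a sum over the jumps is found by adding one jump to $L$ and integrating over its size and time.

Fix a candidate $\tilde\theta$, and write $\varrho=e^{-\tilde b_0\Delta}$ and $\zeta_j(\lambda)=\zeta_j(\tilde\theta,\lambda)$. The next lemma provides a nonlinear substitute for the autoregressive filter. Its construction follows the principle of instance-optimal decoding (Cohen, Dahmen and DeVore 2009).

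**Lemma 5.1.** *There is an odd continuous function $Q_j$ of the samples in $I_j$, the same function for every $j$, with the following properties.*

*(i) If $\tilde a(D)W=\tilde b(D)\lambda$ on $I_j$, then*
$$Q_j(W)=\zeta_j(\lambda)-\varrho\zeta_{j-1}(\lambda)+O(\Delta^{d+1}\|\lambda\|_{I_j,m-1}).$$

*(ii) If $a(D)y=0$ and $|y^{(i)}(t_j)|\le K$ for $i<p$, then for every $W$,*
$$Q_j(W+y)-Q_j(W)=\Delta^2\big\{(\tilde a-a)(D)y(t_j)+O(K\Delta|\tilde a-a|)\big\}.$$

*Proof.* Let $N^+=\tilde N*(e^{-\tilde b_0\cdot}\mathbf 1_{[0,\Delta)})$ and $\mathcal L(W)=\int N^+(t_j-s)W_s\,ds$. The kernel $N^+$ is $O(\Delta)$, is supported in $[0,p\Delta]$, and has integral $\Delta^2(1+O(\Delta))$. The remainder of $\tilde a$ on division by $\tilde b$ is a constant $c_0$. Convolving the equation in (i) with $N^+$ gives
$$\Delta^{1-d}\phi_{\tilde P\tilde b}(B)W_{t_j}+c_0\mathcal L(W)=\zeta_j(\lambda)-\varrho\zeta_{j-1}(\lambda). \tag{5.2}$$

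For a vector $\mathbf w$ of samples define
$$\mathcal D(\mathbf w)=\inf\Big\{\mathcal L(W')+C_1\Delta^2\Big(\max_{t_i\in I_j}|w_i-W'_{t_i}|+\Delta^{d-1}\|\lambda'\|_{I_j,m-1}\Big)\Big\},$$
the infimum being over solutions of $\tilde a(D)W'=\tilde b(D)\lambda'$. If $C_1$ is large, Lemma 2.3 applied to $W-W'$ shows that, for $W$ as in (i),
$$|\mathcal D(W)-\mathcal L(W)|\le C_1\Delta^{d+1}\|\lambda\|_{I_j,m-1}.$$
The function $\mathcal D$ is Lipschitz with constant $C_1\Delta^2$. Adding a solution $y'$ of $\tilde a(D)y'=0$ to its argument adds $\mathcal L(y')$ to its value. The odd part $(\mathcal D(\mathbf w)-\mathcal D(-\mathbf w))/2$ has the same three properties.

Define $Q_j$ as the left side of (5.2) with $\mathcal L$ replaced by this odd part. Then (i) holds.

For (ii), write $y=y'+e$, where $\tilde a(D)y'=0$ and $e=O(K\Delta^p|\tilde a-a|)$ on $I_j$. Adding $y'$ leaves $Q_j$ unchanged. Adding $e$ changes it by $\mathcal L(\tilde a(D)e)+O(\Delta^2\sup|e|)$, and $\tilde a(D)e=(\tilde a-a)(D)y$. $\square$

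Put $R_j=\sum_{l=0}^{k-1}\varrho^lQ_{j-l}(Y)$. Suppose that the windows involved lie in $I=(t_i,t_{i+3k}]$. On $I$, split $Y$ into the free solution started from $\mathbf Z_{t_i}$ and the response $Y^\circ$ to the jumps in $I$. Let $R_j^\circ$ be computed from $Y^\circ$, and let $\mathbf e=(\tilde a_p-a_p,\dots,\tilde a_1-a_1)^\top$. By (ii),
$$R_j=R_j^\circ+k\Delta^2\big\{\mathbf e^\top\mathbf Z_{t_i}+O(h|\mathbf e||\mathbf Z_{t_i}|)\big\}. \tag{5.3}$$

Let $\delta=|\tilde\theta-\theta|$, and let $\varphi$ be the kernel of $\tilde ab/(a\tilde b)-1$. Then $\varphi(u)=\beta-\tilde\beta+O(\delta u)$ for small $u\ge0$, and
$$\tilde a(D)Y^\circ=\tilde b(D)(dL+\Phi^\circ),\qquad \Phi^\circ_t=\int_{(t_i,t]}\varphi(t-s)\,dL_s .$$
By (i) the sum defining $R^\circ_j$ telescopes:
$$R_j^\circ=\zeta_j(dL+\Phi^\circ)-\varrho^k\zeta_{j-k}(dL+\Phi^\circ)+O\Big(\Delta^{d+1}\sum_{I_l\subset I}\|dL\|_{I_l,m-1}+\Delta^{d+1}h\delta\|dL\|_I\Big). \tag{5.4}$$

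**Proposition 5.2.** *The rate $r$ is attainable for $a_1,\dots,a_p$.*

*Proof.* By Theorem 3.2 and discretisation, we may fix $\tilde b_0=b_0+O(\bar\varepsilon)$. Let $\tilde a$ range over a lattice of mesh $r$ in a bounded set containing all possible values of $a$ in its interior.

Cut the sample into pieces of $3k$ cells. In the piece starting at $t_i$, take the median of the $R_j$ with $i+3k/2<j\le i+5k/2$. Let $S_l$ be the sum of the medians of pieces $2l-1$ and $2l$. There are of order $1/h$ such sums. Define $S_l^\circ$ in the same way from the $R_j^\circ$.

The medians of the $R^\circ_j$ are i.i.d. over the pieces, and they are symmetric because $Q_j$ is odd. By (5.4), (5.1) and Lemmas 2.1 and 2.2, they are $O_P(\sigma+\Delta|\mathbf e|h^{1/\alpha})$. Thus the $S_l^\circ$ are i.i.d. differences of scale $C(\sigma+\Delta|\mathbf e|h^{1/\alpha})$.

Let $\Gamma'(\tilde a)$ be the infimum of the $K>0$ for which
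$$\pm\sum_{l\in\mathcal I}\operatorname{sgn}(S_l\mp K\sigma h^{1/2})\le Kh^{-1/2}$$
holds for both signs and every run $\mathcal I$ of consecutive indices. Let $\hat a$ minimise $\Gamma'$.

At a lattice point nearest to $a$, (5.3) and (5.1) give $\max_l|S_l-S_l^\circ|=O_P(\sigma h^{1/2})$. Kolmogorov's inequality then gives $\Gamma'(\hat a)=O_P(1)$. We work on an event of high probability on which $\Gamma'(\hat a)<K$, $\sup|\mathbf Z|\le K$, and Lemma 3.1 holds with fixed constants.

Consider a lattice point with $|\mathbf e|=Mr$, where $M$ is large. By (5.3), on one of the $l_0$ subintervals we have $S_l\ge S_l^\circ+cM\sigma h^{1/2}$, or the symmetric inequality. If $\Gamma'(\tilde a)<K$, it follows that
$$\sum\operatorname{sgn}\big(S_l^\circ+\tfrac12cM\sigma h^{1/2}\big)\le Kh^{-1/2},$$
where the sum is over that subinterval.

Since $M\sigma h^{1/2}=\Delta h|\mathbf e|\ge\Delta|\mathbf e|h^{1/\alpha}$, Lemma 2.2 shows that each summand has mean at least $c\min(Mh^{1/2},1)$. Hoeffding's inequality bounds the probability, for all subintervals and both signs together, by $2l_0\exp(-c\min(M^2,1/h))$.

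There are $O(M^p)$ lattice points with $|\mathbf e|\le Mr$, and only polynomially many in $n$ altogether. The sum of these probabilities over $M\ge M_0$ therefore tends to zero as first $n$ and then $M_0$ tend to infinity. $\square$

When $d\ge2$, one large jump suffices to estimate $b_0$.

**Proposition 5.3.** *If $p\ge3$, the rate $r$ is attainable for $b_0$.*

*Proof.* Suppose that $\tilde a=a+O(r)$ and $\tilde b_0=b_0+O(\delta)$, with $\delta\ge r$. We construct an estimator of $b_0$ with error $O_P(r+h\delta)$. Since $h$ is a positive power of $\Delta$, finitely many repetitions, each followed by discretisation, then give the result.

By (3.4) with $P(z)=z^d$, the quantities $X_j=\Delta^{1-d}(1-B)^dY_{t_j}$ equal $\int N^0(t_j-s)dL_s+O_P(\Delta)$, uniformly in $j$. Let $i$ maximise $|X_i|$ over the middle third of the sample.

The maximum is bounded away from zero in probability, and the total variation of the jumps smaller than $\eta$ tends to zero with $\eta$. So for small fixed $\eta$, with high probability, $(t_{i-d},t_i]$ contains a jump $J$ with $|J|\ge\eta$. The expected number of jumps of this size in $[0,T]$ is finite. By Mecke's formula, Lemmas 2.1 and 2.2 may therefore be applied to the other jumps near $t_i$. In particular,
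$$\hat J:=\sum_{|j-i|\le2d}X_j=J+O_P(\Delta).$$

Use (5.3) and (5.4) on the interval starting at $t_{i-k}$, for $i+k/3\le j\le i+2k/3$. The jump $J$ enters neither $\zeta_j(dL)$ nor $\zeta_{j-k}(dL)$. As $m\ge2$, it can be removed from each window containing it, so the sum in (5.4) is still $O_P(x_0)$. Uniformly in these $j$,
$$\zeta_j(\Phi^\circ)=\Delta(\beta-\tilde\beta)J+O_P(\Delta h\delta),\qquad \zeta_{j-k}(\Phi^\circ)=O_P(\Delta h\delta).$$
Hence
$$\operatorname{med}_jR_j=\Delta(\beta-\tilde\beta)J+O_P(\sigma+\Delta h\delta).$$
Since $\sigma/\Delta\le r$ and $b_0=\beta+a_1$, the estimator $\tilde b_0+\operatorname{med}_jR_j/(\Delta\hat J)$ has error $O_P(r+h\delta)$. $\square$

When $d=1$, the effect of $b_0$ on a single jump is confounded with that of the offset. We shall recover $b_0$ from the endpoints of the offset distribution. This is a noisy version of the problem of locating a discontinuity of a density (Chernoff and Rubin 1956).

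**Proposition 5.4.** *If $p=2$, the rate $\Delta\kappa$ is attainable for $b_0$.*

*Proof.* In this proof $\varrho$, $\zeta_j$, $Q_j$ and $R_j$ are given explicit linear versions. Note that $\Delta=o(\kappa)$ and $r/\Delta=h^{1/\alpha-1/2}\le\kappa$.

*The estimator.* Write $e^{A\Delta}=(e_{il})_{i,l=1,2}$, and put
$$\rho(u)=e_{22}-e_{12}\chi(u),\qquad \ell=\rho(\Delta)-\rho(0).$$
By (4.4), $\ell=a(-b_0)\Delta^2(1+O(\Delta))$ and $\rho(u)=\rho(0)+\ell u/\Delta+O(\Delta^3)$. The sign of $\ell$ is constant on $\Theta$. Since $b_0=a_1+(e_{22}-\rho(0))/e_{12}$, Proposition 5.2 reduces the task to estimating $\rho(0)$ with error $O_P(\Delta^2\kappa)$.

Here $\bar\varepsilon=\Delta$. By Theorem 3.2 and Proposition 5.2, we have an estimator $\hat\ell=\ell(1+O_P(\Delta))$, and we may fix $\varrho=\rho(0)+O(\Delta^2)$ and $\tilde a=a+O(r)$.

From $g(u+\Delta)=e_{11}g(u)+e_{12}g'(u)$ we obtain
$$\phi_a(B)Y_{t_j}=\zeta_j-\varrho\zeta_{j-1}+\eta_{j-1},$$
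where
$$\zeta_j=\sum Jg(u),\qquad\eta_j=\sum Jg(u)(\varrho-\rho(u)),$$
both sums being over the jumps in cell $j$. For $k<i\le n-k$ define
$$Q_j=\phi_{\tilde a}(B)Y_{t_j},\qquad R_j=\sum_{l=0}^{k-1}\varrho^lQ_{j-l},\qquad \hat\eta_i=\operatorname*{med}_{i<j\le i+k-3}\varrho^{i+1-j}R_j .$$

*Select* $i$ if $|Q_i|>x_1$ and $|Q_{i-1}|\le|Q_i|/2$, and then put $\hat\rho_i=\varrho-\hat\eta_i/Q_i$. Choose a closed interval of length $(1+\kappa)|\hat\ell|$ containing as many of the $\hat\rho_i$ as possible. Estimate $\rho(0)$ by its left endpoint if $\ell>0$, and by its right endpoint otherwise.

*Local expansions.* Put $U_i=(\hat\rho_i-\rho(0))/\ell$. Let $L(i)$ be the increment of $L$ over cell $i$. Let $V_i$ be its variation over cells $i-2,i-1,i$, and $V_i^+$ its variation over $(t_{i-k},t_{i+k}]$.

We work on an event on which $\sup|\mathbf Z|\le K$, and on which every three consecutive cells have variation at most $x_1/8$ after removal of a fixed number of jumps. By (2.2), this event has arbitrarily high probability, since $\Delta x_1^{-\alpha}=\Delta/\kappa$ is a positive power of $\Delta$.

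We have
$$(\phi_{\tilde a}-\phi_a)(B)Y_{t_j}=c_1\Delta(Y_{t_{j-1}}-Y_{t_{j-2}})+c_2\Delta^2Y_{t_{j-1}},\qquad c_1,c_2=O(r).$$
Consequently
$$Q_j=L(j)-L(j-1)+O(\Delta(V_i+x_0)),\qquad j=i-1,\,i. \tag{5.5}$$
For the indices $j$ in the median defining $\hat\eta_i$,
$$\varrho^{i+1-j}R_j=\xi_j+\sum_{l=j-k}^{j-1}\varrho^{i-l}\eta_l+\int_{(t_{i-k},t_j]} w_j\,dL+O(\Delta^2x_0). \tag{5.6}$$
Here $\xi_j=\varrho^{i+1-j}(\zeta_j-\varrho^k\zeta_{j-k})$, and $w_j$ is a deterministic function of order $\Delta r\le\Delta^2\kappa$. The last term is the contribution of $\mathbf Z_{t_{i-k}}$. Cells $i-2,i-1,i$ occur in each of the sums over $l$, and in none of the $\xi_j$.

For a jump $(J,u)$ in these three cells put
$$\Xi=x_0+(V_i^+-|J|)+\Delta^{-2}|\operatorname{med}_j\xi_j| .$$
Under Mecke's formula, $u/\Delta$ is uniform and $u$, $J$, $\Xi$ are independent. Since $k\ge c\kappa^{-\alpha}$, Lemmas 2.1 and 2.2 give
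$$P(\Xi>tx_0)\le Ct^{-\alpha},\qquad 0<t\le1/\kappa. \tag{5.7}$$

Equations (5.5) and (5.6) have three consequences.

(a) If $i$ is selected, then $V_i\ge x_1/2$. So the largest jump in the three cells has $|J|\ge cV_i\ge cx_1/2$.

(b) Suppose that $\Xi\le c|J|$, with $c$ small. If $J$ lies in cell $i-1$ or $i-2$, then $i$ is not selected. If $J$ lies in cell $i$, then
$$U_i=u/\Delta+O(\kappa+\Xi/|J|),$$
and $i$ is selected whenever $|J|>2x_1$.

(c) Let $J$ be as in (a), let $z\in\{0,1\}$ and let $\kappa\le y\le1$. Then $|U_i-z|\le y$ confines $u/\Delta$ to an interval of length $Cy$, determined by the other jumps and by the size and cell of $J$.

To verify (c), note that the condition implies
$$|\hat\eta_i-(\varrho-\rho(0)-z\ell)Q_i|\le Cy\Delta^2|J| .$$
The median commutes with translations. So, by (5.5) and (5.6), the expression inside the modulus is $-J\ell u/\Delta+O(\kappa\Delta^2|J|)$ plus a term determined by the stated variables.

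*Points outside $[0,1]$.* For $\kappa\le y<1$, let $\mathrm{Out}(y)$ count the selected $U_i$ in $[-y,0)\cup(1,1+y]$. For $y\ge1$, let it count all selected $U_i$ outside $[0,1]$.

By (a), we may sum over the jumps with $|J|\ge cx_1$, whose expected number is $O(1/\kappa)$. Let $y\le1$. If $\Xi\le c\sqrt{y\kappa}\,|J|$, then (b) forces $u/\Delta$ to lie within $C\sqrt{y\kappa}$ of $0$ or $1$. The opposite case has probability at most $C(\kappa/y)^{\alpha/2}$ by (5.7), and for $y<1$ property (c) supplies a further factor $Cy$. Hence, with expectations restricted to our event,
$$E\,\mathrm{Out}(y)\le C(y/\kappa)^{1-\alpha/2}.$$

*Points inside $[0,1]$.* Let $M\kappa\le y\le1$, with $M$ large. The number of cells containing a jump with $|J|>2x_1$ and $u/\Delta\in[y/4,3y/4]$ is binomial, with mean at least $cy/\kappa$. By (5.7), the expected number of these jumps with $\Xi>cy|J|$ is at most $C(y/\kappa)^{1-\alpha}$. By (b), each of the others gives a selected $U_i\in[0,y)$.

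Thus $[0,y)$ contains at least $cy/\kappa$ selected points, except with probability $C(\kappa/y)^\alpha$. The same holds for $(1-y,1]$.

*Conclusion.* Sum these probabilities over dyadic $y\in[M\kappa,1]$. Except with probability $CM^{-\alpha/2}$, each of $[0,y)$ and $(1-y,1]$ contains more than $\mathrm{Out}(4y)$ points, for all these $y$.

On the $U$-scale, the chosen interval has length between $1$ and $1+2\kappa$ with probability tending to one. It therefore contains at least as many points as $[0,1]$. If its left endpoint were $z>2M\kappa$, choose a dyadic $y$ with $y\le\min(z,1)<2y$. The interval would lose all the points in $[0,y)$ and gain at most $\mathrm{Out}(4y)$, a contradiction. Likewise its right endpoint is at least $1-2M\kappa$. Both endpoints thus have error $O_P(\kappa)$ on this scale, and $\ell$ is of order $\Delta^2$. $\square$

Combining the three propositions with Theorems 4.2 and 4.4 gives the rates below the critical index.

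**Theorem 5.5.** *Under the assumptions of Section 1, let $q=1$ and $0<\alpha<\alpha_{p-1}$.*

*(a) If $p\ge3$, every coefficient has optimal rate $n^{1/2-1/\alpha+\gamma}$.*

*(b) If $p=2$, the optimal rates are*
$$n^{\frac12-\frac1\alpha+\frac{2-3\alpha}{2+\alpha}}\quad\text{for }a_1\text{ and }a_2,\qquad\qquad n^{-\frac{4+\alpha^2}{(1+\alpha)(2+\alpha)}}\quad\text{for }b_0 .$$

**Remark 5.6.** (i) For inverse Gaussian noise, (b) gives $n^{-13/10}$ and $n^{-17/15}$, whereas the Markov rate is $n^{-3/2}$. As $\alpha\downarrow0$, the rate for $a_1,a_2$ becomes faster than any fixed power of $n$. The rate for $b_0$ never reaches $n^{-2}$.

(ii) The estimators depend only on differences of observations. The rates are therefore unchanged if $Y$ contains an unknown additive constant, or equivalently if $L$ has an unknown drift.

## 6 Conclusions

For pure-jump noise satisfying the assumptions of Section 1, all the coefficients of a CARMA process can be estimated from a fixed interval. The rate of the fully observed Markov theory is attainable exactly when $\alpha\ge\alpha_{p-q}$. Below this index, jumps which the samples cannot resolve determine the accuracy. For the CARMA(2,1) process with $\alpha<2/3$, the moving average coefficient is harder to estimate than the autoregressive coefficients by a power of $n$.

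For $q=1$ the optimal rates have been found for every $\alpha\in(0,1)$. For $q\ge2$ and $\alpha<\alpha_{p-q}$ we have only the lower bound $r$ and the upper bound $\bar\varepsilon$, and the exact rates remain open. The estimators were designed to establish rates, and we have not addressed their efficient computation.
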